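# Universal Surrogates for Realizable $\mathcal H$-Consistency: With Fixed Features, $\binom n2$ Outputs Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that a surrogate loss that is not realizable $\mathcal H$-consistent can become so over a better, non-convex, scoring function class. We ask how far the scoring class can compensate for the surrogate when scores must be linear in fixed features. We consider the two usual routes to consistency: convex decision regions, and a convex upper bound on the 0-1 loss whose risk can be driven to zero. Call a surrogate *universal* if, by these routes and with polynomially many features, it learns every hypothesis class that any surrogate learns by them.

For $n\ge3$ labels, we prove that the least number of outputs of a universal surrogate is exactly $\binom n2$, whereas Bayes consistency needs only $n-1$. The one-vs-one logistic surrogate is universal. Every surrogate with fewer outputs needs $2^{\Omega(d)}$ features on a class that one-vs-one learns with $O(d)$. Hypotheses may be partial here; when $n$ is an odd power of two, the same threshold holds for total hypotheses. We also bound what fewer outputs can achieve. With $k$ outputs, convex decision regions and subexponentially many Borel features, worst-case accuracy on pairwise linearly separable data in high dimension is $O((\sqrt k+\log n)/n)$.

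## 1 Introduction

Multiclass classifiers are usually trained by minimizing a surrogate loss over a class of scoring functions. Bayes consistency describes what happens when that class contains all measurable functions (Tewari and Bartlett, 2007). For this purpose the necessary size of a convex surrogate is known: with $n$ labels it needs $n-1$ real outputs, and $n-1$ suffice (Ramaswamy and Agarwal, 2016).

Restricted scoring classes behave differently. Long and Servedio (2013) showed that, on data labeled by a linear classifier, the Bayes consistent one-vs-all logistic surrogate can fail over linear scores while the Crammer–Singer surrogate succeeds. Zhang and Agarwal (2020) traced the failure to the scoring class. One-vs-all succeeds over their piecewise linear class $\mathcal F_{\rm spwlin}$, which induces the same classifiers.

This suggests that the surrogate may matter little once the scoring class is chosen well. However, $\mathcal F_{\rm spwlin}$ is not convex, and so the repair gives up the usual reason for using a convex surrogate. The standard way to enrich a scoring class while keeping convexity is to add features. This leads to our question: *which surrogates can match all others, given suitable features?*

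**Contributions.** We answer this for the two routes to consistency defined in Section 2.

1. The one-vs-one logistic surrogate, which has $\binom n2$ outputs, matches every other surrogate using one extra feature (Theorem 2).
2. No surrogate with fewer outputs does so, even with a subexponential increase in the number of features (Theorem 5 and Corollary 6). This is our main result. It holds for all $n\ge3$ with partial hypotheses, and for $n=8,32,128,\dots$ with total hypotheses. In particular, multinomial logistic regression and Crammer–Singer are not universal.
3. On pairwise linearly separable data in high dimension, with subexponentially many features, $k$ outputs can place only an $O((\sqrt k+\log n)/n)$ fraction of the examples in the correct convex regions, in the worst case (Theorem 7). This is tight for $\log^2n\le k\le\binom n2$. So convex decision regions need $\Omega(n^2)$ outputs even for constant accuracy.

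The lower bounds allow arbitrary Borel features. They rest on a structural fact (Lemma 4): near a suitable intersection of hyperplanes, every function in a space of subexponential dimension behaves like a multiple of a parity of the sides of those hyperplanes.

**Related work.** One-vs-one classification is classical (Friedman, 1996). Daniely, Sabato and Shalev-Shwartz (2012) showed that it is at least as expressive as a linear argmax over the same features, and strictly more so for large $n$. Their dimension counts for the two methods differ by a factor of about $n$, which leaves open whether polynomially many new features close the gap. Awasthi et al. (2022) give $\mathcal H$-consistency bounds for specified surrogates and scoring classes, whereas we optimize over both.

For finite binary classes, Chornomaz, Moran and Waknine (2025) proved that halfspaces are complete for exact reductions to convex optimization. Theorem 2 is a multiclass counterpart in our setting, and is the easy half of our result.

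The closest technical work is that of Bun and Juvekar (2026), who proved that intersections of two halfspaces have exponential sign-rank. Part 2 of our proof of Lemma 4 follows their strategy: Forster's (2002) normalization, smoothing by high-dimensional averaging, and Taylor's theorem. Related averaging appears in Daniely, Linial and Shalev-Shwartz (2014), and leading-term arguments go back to Minsky and Papert (1969). The sign-rank argument controls an average of an exact binary representation. Lemma 4 controls the individual values of every function in the space. This is what lets us count outputs and allow large errors.

**Organization.** Section 2 gives definitions. Sections 3–5 state the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Definitions: Consistency, Features, Universality

**Hypotheses.** Let $\mathcal X$ be a measurable space and $[n]=\{1,\dots,n\}$. A hypothesis is a measurable map $h:\mathcal X\to[n]\cup\{*\}$, where $*$ means undefined (Alon et al., 2021). It is *total* if it never takes the value $*$. A distribution $D$ on $\mathcal X\times[n]$ is *$\mathcal H$-realizable* if $Y=h(X)$ almost surely for some $h\in\mathcal H$.

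**Surrogates.** A surrogate with $k$ outputs consists of a measurable loss $\psi:[n]\times\mathbb R^k\to\mathbb R_+$ and a measurable decoder $\mathrm{pred}:\mathbb R^k\to[n]$. A scoring class $\mathcal F$ is a nonempty set of measurable maps $\mathbf f:\mathcal X\to\mathbb R^k$. Write

$$\mathrm{er}^{0\text{-}1}_D[h]=\mathbf P(h(X)\ne Y),\qquad \mathrm{er}^\psi_D[\mathbf f]=\mathbf E\,\psi(Y,\mathbf f(X)),\qquad \mathrm{er}^\psi_D[\mathcal F]=\inf_{\mathbf f\in\mathcal F}\mathrm{er}^\psi_D[\mathbf f].$$

The triple $(\psi,\mathrm{pred},\mathcal F)$ is *realizable $\mathcal H$-consistent* if, for every $\mathcal H$-realizable $D$ and every sequence $\mathbf f_t\in\mathcal F$,

$$\mathrm{er}^\psi_D[\mathbf f_t]\to\mathrm{er}^\psi_D[\mathcal F]<\infty\quad\Longrightarrow\quad \mathrm{er}^{0\text{-}1}_D[\mathrm{pred}\circ\mathbf f_t]\to0.$$

We do not require $\mathrm{pred}\circ\mathcal F=\mathcal H$.

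**Features.** The *feature space* of $\mathcal F$ is the linear span of all coordinates of all $\mathbf f\in\mathcal F$. Its dimension is the *number of features*. A convex scoring class of dimension $p$ has at most $k(p+1)$ features, so lower bounds on features also bound the number of parameters.

**Convex learning.** The triple *convexly learns* $\mathcal H$ if at least one of the following holds.

- **(C1)** It is realizable $\mathcal H$-consistent, and every decision region $\mathrm{pred}^{-1}(y)$ is convex.
- **(C2)** Each $\psi(y,\cdot)$ is convex, $\psi(y,\xi)\ge\delta\,\mathbf 1(\mathrm{pred}(\xi)\ne y)$ for some $\delta>0$, and $\mathrm{er}^\psi_D[\mathcal F]=0$ for every $\mathcal H$-realizable $D$.

Condition (C1) allows any loss. It covers argmax and Euclidean nearest-codeword decoding, with ties broken by index.

Condition (C2) allows any decoder, and it implies realizable $\mathcal H$-consistency. Its last two requirements correspond to the two steps of Zhang and Agarwal's consistency proof. Its inequality holds for every Bayes consistent surrogate normalized so that $\inf\psi(y,\cdot)=0$, as one sees by taking $D$ to be a point mass.

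Put $K_y=\mathrm{pred}^{-1}(y)$ under (C1), and $K_y=\{\xi:\psi(y,\xi)<\delta\}$ under (C2). In either case we obtain the following property.

> $(\star)$ The sets $K_1,\dots,K_n$ are convex and pairwise disjoint. For every finitely supported $\mathcal H$-realizable $D$, some $\mathbf f\in\mathcal F$ has $\mathbf P(\mathbf f(X)\in K_Y)=1$.

**Universality.** Fix $n$. A surrogate $(\psi,\mathrm{pred})$ is *universal* if there is a polynomial $p$ with the following property. For all $\mathcal X$ and $\mathcal H$, if some triple convexly learns $\mathcal H$ with $N$ features, then $(\psi,\mathrm{pred},\mathcal F)$ convexly learns $\mathcal H$ for some $\mathcal F$ with at most $p(N)$ features.

## 3 The One-vs-One Surrogate Is Universal

We use a standard form of convex separation.

**Lemma 1.** *Let $K,K'\subseteq\mathbb R^k$ be disjoint convex sets. There is a list of at most $k+1$ affine functions such that, at each point of $K\cup K'$, some function in the list is nonzero. The first nonzero value is positive on $K$ and negative on $K'$.*

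The one-vs-one logistic surrogate has an output $\xi_{ij}$ for each $i<j$. Setting $\xi_{ji}=-\xi_{ij}$, its loss is

$$\psi_{\rm OvO}(y,\xi)=\sum_{y'\ne y}\ln\big(1+e^{-\xi_{yy'}}\big).$$

Its decoder $\mathrm{vote}(\xi)$ returns the first label $y$ maximizing $|\{y':\xi_{yy'}>0\}|$.

Say that a measurable map $\phi:\mathcal X\to\mathbb R^N$ *pairwise separates* $\mathcal H$ if, for each $h\in\mathcal H$, the sets $\phi(h^{-1}(y))$, $y\in[n]$, have pairwise disjoint convex hulls. Put $\bar\phi=(\phi,1)/|(\phi,1)|$. Let $\mathcal F_\phi$ consist of all maps $x\mapsto W\bar\phi(x)$ into $\mathbb R^{\binom n2}$.

**Theorem 2.**

*(a) If a triple with finitely many features convexly learns $\mathcal H$, then any basis $\phi$ of its feature space pairwise separates $\mathcal H$.*

*(b) If $\phi$ pairwise separates $\mathcal H$, then $(\psi_{\rm OvO},\mathrm{vote},\mathcal F_\phi)$ satisfies (C2) with $\delta=\ln2$.*

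*Hence the one-vs-one logistic surrogate is universal, with $p(N)=N+1$. It is also Bayes consistent.*

## 4 No Surrogate with Fewer Outputs Is Universal

### 4.1 Two Hypothesis Classes

Write $x=(u,v)\in\mathbb R^d\times\mathbb R^m$ and $\theta=(A,b)\in\mathbb R^{m\times d}\times\mathbb R^m$, and put

$$z(x,\theta)=v-Au-b\in\mathbb R^m .$$

Given disjoint *cells* $R_1,\dots,R_n\subseteq\{\pm1\}^m$, let $h_\theta(x)=y$ if $\operatorname{sgn}z(x,\theta)\in R_y$, and let $h_\theta(x)=*$ if there is no such $y$. Signs are taken coordinatewise, with $\operatorname{sgn}0=1$. Two choices of cells give our two classes $\{h_\theta\}$.

**The tournament class $\mathcal H_{\rm tour}$**, for $n\ge3$. Take $m=\binom n2$ and index coordinates by pairs $i<j$. Say that $i$ beats $j$ if $s_{ij}=1$, and that $j$ beats $i$ otherwise. Let $R_y$ be the set of $s$ in which $y$ beats every other label.

**The cubic class $\mathcal H_{\rm cub}$**, for $n=2^\nu$ with $\nu\ge3$ odd. Take $m=2\nu$. Identify the labels with the field $\mathbb F_n$, and the group $\{\pm1\}^m$ with $(\mathbb F_n^2,+)$. Let

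$$R_y=\{(\alpha,\beta):(y+\alpha)^3=\beta+\alpha^3\}.$$

Cubing permutes $\mathbb F_n$, so these cells partition the cube and every hypothesis is total. The construction uses the fact that $y\mapsto y^3$ is a crooked function (Bending and Fon-Der-Flaass, 1998); we prove what we need.

A *character* is a function $\chi(s)=\prod_{e\in S}s_e$ with $S\subseteq[m]$. It is nontrivial if $S\ne\emptyset$. We regard both the cube and the set of characters as vector spaces over $\mathbb F_2$.

**Lemma 3.** *In both constructions the cells are affine subspaces, and:*

*(a) for any two cells, some character is $1$ on one and $-1$ on the other;*

*(b) no nontrivial character is constant on each of three cells;*

*(c) one-vs-one convexly learns $\mathcal H_{\rm tour}$ with $d+m+1$ features, and $\mathcal H_{\rm cub}$ with at most $(d+m+1)^m$ features.*

### 4.2 Arbitrary Features Behave Locally like Parities

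A *$\theta$-box* is a family of points $(x^s)_{s\in\{\pm1\}^m}$ with $\operatorname{sgn}z(x^s,\theta)=s$. Let $\mathbf 1=(1,\dots,1)$. A real function $f$ is *$\eta$-regular* on the box if there is a character $\chi$ with

$$|f(x^s)-\chi(s)f(x^{\mathbf 1})|\le\eta\,|f(x^{\mathbf 1})|\qquad\text{for all }s.$$

For $\eta<1$, such a function either vanishes on the whole box or has sign pattern $\pm\chi$.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ for which the following holds. Let $d\ge C_0m\log(2m)$, and let $V$ be a linear space of Borel functions on $\mathbb R^{d+m}$ with $\dim V\le2^{c_0d}$. Then there is a $\theta$ such that, for every $\eta\in(0,1)$, some finitely supported distribution over $\theta$-boxes satisfies*

$$\mathbf P(f\text{ is }\eta\text{-regular on the box})\ge1-\eta\qquad\text{for every }f\in\operatorname{span}(V\cup\{1\}).$$

For a polynomial in $z$, regularity says that one monomial dominates at suitably separated scales. The lemma shows that discontinuous features, even ones tailored to the hypothesis class, cannot avoid this behavior.

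### 4.3 The Number of Outputs

Let $r(k)$ be the largest integer $r$ with $\binom r2\le k$, so that $r(k)=\sqrt{2k}+O(1)$. Call a decoder *polyhedral* if its value is determined by the signs, in $\{-1,0,1\}$, of finitely many affine functions of the scores. Voting and Hamming decoding are examples.

**Theorem 5.** *Let $\mathcal H$ be $\mathcal H_{\rm tour}$ or $\mathcal H_{\rm cub}$, and let $d$ and $V$ be as in Lemma 4.*

*(a) For every $\epsilon>0$ there is a finitely supported $\mathcal H$-realizable $D$ with uniform labels that has the following property. For every $k\ge1$, all pairwise disjoint convex sets $K_1,\dots,K_n\subseteq\mathbb R^k$, and every $\mathbf f\in V^k$,*

$$\mathbf P_D\big(\mathbf f(X)\in K_Y\big)\le\frac12+\frac{r(k)}{2n}+\epsilon .$$

*(b) If $\mathcal H=\mathcal H_{\rm tour}$, $k<\binom n2$ and $\mathrm{pred}$ is polyhedral, then some finitely supported $\mathcal H$-realizable $D$ has $\inf_{\mathbf f\in V^k}\mathrm{er}^{0\text{-}1}_D[\mathrm{pred}\circ\mathbf f]>0$.*

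Part (b) rules out consistency for every loss, even when neither (C1) nor (C2) applies. Part (a) and Theorem 2 give the exact threshold.

**Corollary 6.** *For every $n\ge3$, the least number of outputs of a universal surrogate is $\binom n2$. No surrogate decoded by argmax, with ties broken by index, is universal.*

*If universality is required only for classes of total hypotheses, the least number is still $\binom n2$ when $n\geq 8$ is an odd power of two, and it is $\Theta(n^2)$ in general.*

## 5 The Trade-off between Outputs and Accuracy

Theorem 5 leaves room for a small surrogate to classify half of the data. For the tournament class, much less is possible.

**Theorem 7.** *For $\mathcal H=\mathcal H_{\rm tour}$, the distribution in Theorem 5(a) can be chosen so that, for all $k$, $K_1,\dots,K_n$ and $\mathbf f$ as there,*

$$\mathbf P_D\big(\mathbf f(X)\in K_Y\big)\le\frac{3\,\big(r(k)+2\log_2n\big)}n+\epsilon .$$

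*Conversely, for $1\le k\le\binom n2$ there are pairwise disjoint convex sets $K_y\subseteq\mathbb R^k$ for which affine scores achieve probability $r(k)/n$ on every finitely supported $\mathcal H_{\rm tour}$-realizable distribution with uniform labels.*

Suppose $V$ contains the affine functions and $\log^2n\le k\le\binom n2$. The best worst-case value over these distributions is then $\Theta(\sqrt k/n)$, so exponentially many features improve on affine scores by at most a constant factor.

The upper bound has two readings.

- For a decoder with convex regions, it bounds classification accuracy whatever the training loss. For argmax it gives accuracy $O(n^{-1/2})$.
- For a convex loss that is at least the 0-1 loss of some decoder, take $K_y=\{\xi:\psi(y,\xi)<1\}$. If $k=o(n^2)$, every $\mathbf f\in V^k$ has surrogate risk at least $1-o(1)$.

On the same distribution, one-vs-one drives its risk to zero with $d+m+1$ features.

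## 6 Conclusion

With fixed features, a better scoring class cannot in general make up for a surrogate with too few outputs. Under (C1) and (C2), a single Bayes consistent surrogate matches all others, and each of its $\binom n2$ outputs is needed.

The lower bounds are worst-case statements over real inputs. We give no lower bound on the margins of the hard distributions, and the results do not address learned features. The exact threshold for total hypotheses at other values of $n$ remains open.

# Appendix

## A Proof of Lemma 1

*Proof.* Let $C\subseteq\mathbb R^{k+1}$ be the convex hull of $(K\times\{1\})\cup-(K'\times\{1\})$. Since $K$ and $K'$ are disjoint and convex, $0\notin C$. Hence some $w_1\ne0$ has $\langle w_1,\cdot\rangle\ge0$ on $C$.

Repeat the argument with $C\cap w_1^\perp$ inside $w_1^\perp$, and continue. After at most $k+1$ steps the remaining set is empty. The functions $\xi\mapsto\langle w_j,(\xi,1)\rangle$ form the required list. □

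## B Proof of Theorem 2

*Proof.* We prove (a), then (b), then Bayes consistency.

**Part 1.** Suppose the convex hulls of $\phi(h^{-1}(y))$ and $\phi(h^{-1}(y'))$ meet for some $y\ne y'$. Finitely many labeled points witness this. Apply $(\star)$ to the uniform distribution on those points. The resulting $\mathbf f$ equals $W\phi$ for some matrix $W$. Then $W$ sends the common point into $K_y\cap K_{y'}$, a contradiction.

**Part 2.** If $\mathrm{vote}(\xi)\ne y$, then $\xi_{yy'}\le0$ for some $y'$, so $\psi_{\rm OvO}(y,\xi)\ge\ln2$.

Now let $D$ be realized by $h$. The surrogate risk is a sum over pairs $i<j$, and each pair has its own parameters. It therefore suffices to make the term of one pair arbitrarily small.

Apply Lemma 1 to the convex hulls of $\phi(h^{-1}(i))$ and $\phi(h^{-1}(j))$, obtaining $\ell_1,\dots,\ell_l$. The functions $g_a=\ell_a(\phi)/|(\phi,1)|$ are bounded and linear in $\bar\phi$. Put $Z_a=g_a(X)$ if $Y=i$, and $Z_a=-g_a(X)$ if $Y=j$. For the score $f_{ij}=\sum_at_ag_a$, the term is

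$$\mathbf E\Big[\mathbf 1(Y\in\{i,j\})\ln\big(1+e^{-\sum_at_aZ_a}\big)\Big].$$

Let $t_1\to\infty$ with the other coefficients fixed. Since $Z_1\ge0$, bounded convergence restricts the expectation to the event $Z_1=0$. On that event $Z_2\ge0$, so we may next let $t_2\to\infty$, and so on. The $Z_a$ are never all zero, so the iterated limit is $0$. This proves (C2).

**Part 3.** For label probabilities $(p_i)$, the conditional risk is

$$\sum_{i<j}\Big[p_i\ln(1+e^{-\xi_{ij}})+p_j\ln(1+e^{\xi_{ij}})\Big].$$

If $\xi$ is close enough to optimal, then $\xi_{ij}>0$ whenever $p_i>p_j$. Suppose exactly $l$ labels have less than the maximum probability. Each most probable label then gets at least $l$ votes, and every other label gets at most $l-1$. The surrogate is therefore calibrated, and hence Bayes consistent (Ramaswamy and Agarwal, 2016). □

## C Proof of Lemma 3

*Proof.* For tournaments, identify characters with sets of edges of the complete graph on $[n]$. The cell $R_y$ fixes exactly the edges at $y$, so a character is constant on $R_y$ exactly when all its edges contain $y$. The single edge $\{y,y'\}$ gives (a). An edge has only two endpoints, which gives (b).

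For the cubic construction,

$$R_y=\{(\alpha,\beta):\beta=y^3+\alpha y^2+\alpha^2y\},$$

which is affine over $\mathbb F_2$. The characters are $(-1)^{\mathrm{Tr}(\lambda\beta+\mu\alpha)}$ with $\lambda,\mu\in\mathbb F_n$. Since $\mathrm{Tr}(a^2)=\mathrm{Tr}(a)$, the exponent on $R_y$ is

$$\mathrm{Tr}(\lambda y^3)+\mathrm{Tr}\big((\lambda y^2+\sqrt{\lambda y}+\mu)\,\alpha\big).$$

So the character is constant on $R_y$ exactly when $\mu=\lambda y^2+\sqrt{\lambda y}$. If it is also nontrivial, then $\lambda\ne0$.

For $\delta\ne0$, such a character is constant on $R_{y+\delta}$ exactly when $\lambda\delta^2=\sqrt{\lambda\delta}$, that is, when $\lambda\delta^3=1$. This determines $\delta$ and proves (b).

For (a), given $y$ and $\delta\ne0$, take $\lambda=\delta^{-3}$ and the corresponding $\mu$. With $a=y/\delta$, the exponents on the two cells differ by

$$\mathrm{Tr}\big(a^3+(a+1)^3\big)=\mathrm{Tr}(a^2+a+1)=\mathrm{Tr}(1)=1,$$

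because $\nu$ is odd.

For (c), take finitely many points labeled by $h_\theta$. Decreasing every coordinate of $b$ slightly preserves their sign vectors and makes all coordinates of $z$ nonzero. By (a), any two labels are then strictly separated by a product of coordinates of $z$. This product is a polynomial in $x$ of degree at most $m$, and of degree one for tournaments. Hence the nonconstant monomials of those degrees pairwise separate the class, and Theorem 2(b) applies. □

## D Proof of Lemma 4

*Proof.* The argument has four parts:

(1) Second moments of the features along the flats $\{z=0\}$ vary smoothly with $b$.

(2) These moments cannot vanish to high order in any direction of the feature space.

(3) For a suitable $\theta$, any finitely many functions are regular on a common box.

(4) A single distribution over boxes works for all functions.

**Preparation.** Adjoin the constant function to $V$. Among bounded Borel sets of positive measure, choose $E_0$ maximizing the dimension of

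$$V_0=\{f\in V:f=0\text{ a.e. on }E_0\}.$$

Delete a null set so that every member of $V_0$ vanishes everywhere on $E_0$. Let $\phi=(\phi_1,\dots,\phi_N)$ be a basis of a complement of $V_0$, with $\phi_1=1$. Thus $N\le2^{c_0d}+1$ and $|\phi|\ge1$. On $E_0$, every $f\in V$ has the form $\langle w,\phi\rangle$. By maximality,

$$w\ne0\quad\Longrightarrow\quad\langle w,\phi\rangle\ne0\ \text{ a.e. on }E_0.\tag{1}$$

Let $\mathcal E$ be the countable family of sets $E_0\cap\phi^{-1}(Q)$, where $Q$ is an open ball with rational center and radius. Say that $\theta$ *meets* a set $E$ if $\{u:(u,Au+b)\in E\}$ has positive measure. Put $J=\lfloor d/4\rfloor$. We take $C_0$ large enough that $d>2m$ and $J\ge2$.

**Part 1.** For $F\in L^1\cap L^2(\mathbb R^{d+m})$, define

$$\mathcal RF(A,b)=\int F(u,Au+b)\,du.$$

We use Fourier transforms with kernel $e^{-2\pi i\langle\cdot,\cdot\rangle}$. The transform of $\mathcal RF$ in $b$ is $\widehat{\mathcal RF}(A,\lambda)=\hat F(-A^\top\lambda,\lambda)$.

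If $A$ has independent standard Gaussian entries and $\lambda\ne0$, then $A^\top\lambda$ has density at most $|\lambda|^{-d}$. Plancherel's theorem gives

$$\mathbf E_A\int|\lambda|^d\,|\widehat{\mathcal RF}(A,\lambda)|^2\,d\lambda\le\|F\|_2^2.\tag{2}$$

Since $d-2J>m$, Cauchy–Schwarz shows that $(1+|\lambda|)^J\,\widehat{\mathcal RF}(A,\lambda)$ is integrable in $\lambda$ for almost every $A$. For these $A$, Fourier inversion gives a $C^J$ function of $b$, with bounded derivatives, that equals $\mathcal RF(A,\cdot)$ almost everywhere. This version is jointly Borel in $(A,b)$.

For $E\in\mathcal E$, let $G_E(A,b)$ be this smooth version of the matrix $\mathcal R(\mathbf 1_E\phi\phi^\top)(A,b)$. It is positive semidefinite. We discard the null set of $A$ for which some $G_E$ is undefined.

**Part 2.** We claim that, for each $E\in\mathcal E$ and almost every $\theta$ meeting $E$,

$$\text{no }w\ne0\text{ satisfies }\ \partial_b^\alpha G_E(\theta)\,w=0\ \text{ for all }|\alpha|<J.\tag{3}$$

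Suppose not. Then there is a bounded Borel set $B$ of positive measure, consisting of parameters that meet $E$, with a unit vector $w(\theta)$ violating (3) for each $\theta\in B$. We can choose $w$ to be Borel, by normalizing the first nonzero column of the projection onto the common kernel. After shrinking $B$, Taylor's theorem gives a constant $L$ such that

$$\int\big(\mathbf 1_E\langle w(\theta),\phi\rangle^2\big)(u,Au+b+z)\,du\le L|z|^J\qquad\text{for }\theta\in B\text{ and a.e. }z.\tag{4}$$

*Rescaling.* Let $\mathcal P$ be the set of $(u_0,A_0,b_0)$ with $(A_0,b_0)\in B$ and $(u_0,v_0)\in E$, where $v_0=A_0u_0+b_0$. This set is bounded and has positive measure. For a point of $\mathcal P$ and $t>0$, consider the invertible affine maps

$$(u,v)\mapsto(u_0+tu,\ v_0+tA_0u+t^2v),\qquad (A,b)\mapsto(A_0+tA,\ b_0-tAu_0+t^2b).$$

Applied together, they multiply $z$ by $t^2$.

For fixed $(u,v)$ and $A_0$, the first image is a translate of $(u_0,v_0)$ by a vector that tends to $0$ with $t$. The substitution $(u_0,b_0)\mapsto(u_0,v_0)$ preserves measure. By continuity of translations in $L^1$, the part of $\mathcal P$ on which this image leaves $E$ has measure tending to $0$. The same reasoning applies to the second image and $B$, with $(A,b)$ and $u_0$ fixed.

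Now integrate over standard Gaussian $(u,v)$ and $(A,b)$. For some point of $\mathcal P$ and some $t$, the preimages of $E$ and $B$ both have Gaussian measure at least $1/2$. For the rest of Part 2, replace $E,B,\phi,w$ by their pullbacks. Property (1) still holds on $E$, and (4) holds with a different constant.

*Normalization.* We use the following theorem (Tyler, 1987; Dümbgen and Tyler, 2005; see Forster, 2002, for finite sets).

> If a nonzero random vector $Z\in\mathbb R^N$ lies in each proper linear subspace with probability zero, then some invertible $T$ satisfies $\mathbf E\big[(TZ)(TZ)^\top/|TZ|^2\big]=I/N$.

By (1), this applies to $\phi(x)$ for a Gaussian $x$ conditioned on $E$. Define

$$\Phi=\mathbf 1_E\frac{T\phi}{|T\phi|},\qquad \Omega=\mathbf 1_B\frac{T^{-\top}w}{|T^{-\top}w|},\qquad M(x,\theta)=\langle\Phi(x),\Omega(\theta)\rangle.$$

Then $|M|\le1$, and $\mathbf E\,M^2\ge1/(4N)$ for independent standard Gaussian $x$ and $\theta$.

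Let $q$ be the density of the measure $S\mapsto\mathbf E[M^2\,\mathbf 1(z(x,\theta)\in S)]$ on $\mathbb R^m$. Writing $\gamma$ for standard Gaussian densities,

$$q(z)=\sum_{i,j}\mathbf E_A\int\mathcal RF_{ij}(A,b+z)\,H_{ij}(A,b)\,db,$$

where $F_{ij}(x)=\Phi_i(x)\Phi_j(x)\gamma(x)$ and $H_{ij}(\theta)=\Omega_i(\theta)\Omega_j(\theta)\gamma(b)$. The denominators in $\Phi$ and $\Omega$ are bounded away from zero. So (4) gives $q(z)\le L'|z|^J$ almost everywhere, for some finite $L'$.

*Smoothness of $q$.* We have $\sum_{i,j}\|F_{ij}\|_2^2\le1$ and $\sum_{i,j}\mathbf E_A\|H_{ij}(A,\cdot)\|_2^2\le1$. Also

$$\hat q(\lambda)=\sum_{i,j}\mathbf E_A\Big[\widehat{\mathcal RF_{ij}}(A,\lambda)\,\overline{\hat H_{ij}(A,\lambda)}\Big].$$

Cauchy–Schwarz and (2) give $\int|\lambda|^{d/2}|\hat q|\le1$. Since $|\hat q|\le1$, it follows that $\int|\lambda|^J|\hat q|\le2^m+1$.

Thus $q$ has a $C^J$ version. Its derivatives of order below $J$ vanish at $0$, because $q=O(|z|^J)$. Taylor's theorem now gives a bound that does not involve $L'$:

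$$q(z)\le(2^m+1)\frac{(2\pi|z|)^J}{J!}.$$

Put $\rho=J/(4\pi e)$. Integrating separately over $|z|\le\rho$ and $|z|>\rho$, we get

$$\frac1{4N}\le(2^m+1)(2\rho)^m\,2^{-J}+\mathbf P\big(|z(x,\theta)|>\rho\big).\tag{5}$$

Given $u$, the vector $z(x,\theta)$ is distributed as $\sqrt{|u|^2+2}\;g$, where $g$ is standard Gaussian in $\mathbb R^m$. A standard Gaussian $g'$ in $\mathbb R^l$ satisfies $\mathbf E\,e^{|g'|^2/4}=2^{l/2}$. Therefore

$$\mathbf P(|z|>\rho)\le\mathbf P(|u|^2+2>4d)+\mathbf P\Big(|g|^2>\frac{\rho^2}{4d}\Big)\le2^{d/2}e^{1/2-d}+2^{m/2}e^{-\rho^2/(16d)}.$$

Choose $c_0$ sufficiently small and then $C_0$ sufficiently large. For $d\ge C_0m\log(2m)$, the right side of (5) is then at most $2^{-2c_0d}$, which is less than $1/(4N)$. This contradiction proves (3).

**Part 3.** We return to the original coordinates. Choose $\theta=(A,b)$ meeting $E_0$ such that, for every $E\in\mathcal E$:

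- (i) $G_E(\theta)$ equals its defining integral, and (3) holds if $\theta$ meets $E$;
- (ii) $b$ is a density point of $\{b':\operatorname{rank}G_E(A,b')=\operatorname{rank}G_E(A,b)\}$;
- (iii) for almost every $u$, the point $Au+b$ is a Lebesgue point of $v\mapsto(\mathbf 1_E\phi)(u,v)$.

Conditions (i)–(iii) hold for almost every $\theta$, by Parts 1 and 2, Lebesgue differentiation and Fubini's theorem. The parameters meeting $E_0$ have positive measure, so the choice is possible.

Among the sets $E=E_0\cap\phi^{-1}(Q)$ in $\mathcal E$ that $\theta$ meets, fix one minimizing $\operatorname{rank}G_E(\theta)$. Write

$$G(z)=G_E(A,b+z),\qquad W=\operatorname{range}G(0),\qquad x(u,z)=(u,Au+b+z).$$

We will use the following fact twice. If a set has density one at $0$, then for every $\zeta\in\mathbb R^m$ it contains points $z_t$ with $z_t/t\to\zeta$ as $t\downarrow0$.

Let $f_1,\dots,f_l\in V$ and $\eta>0$. We construct a $\theta$-box inside $E$ on which all these functions are $\eta$-regular. Write $f_i=\langle w_i,\phi\rangle$ on $E$. We may assume that each $w_i\ne0$, since a function vanishing on the box is regular.

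*Leading terms.* By (3), the Taylor expansion of $G(z)w_i$ has a first nonzero homogeneous term $P_i(z)$, of degree $e_i<J$. By (ii), $G(z)$ has constant rank on a set of density one at $0$. Along this set the pseudoinverse $G(z)^+$ tends to $G(0)^+$, and the projection onto $\operatorname{range}G(z)$ tends to the projection onto $W$. Hence

$$P_i(\zeta)=\lim_{t\downarrow0}t^{-e_i}G(z_t)w_i\in W.$$

So $G(0)^+P_i$ is a nonzero $W$-valued polynomial. Fix a nonzero value $\lambda_i$ of it.

*Choosing $u$.* Suppose $Q'\subseteq Q$ is a rational ball and $\theta$ meets $E'=E_0\cap\phi^{-1}(Q')$. The range of $G_{E'}(\theta)$ is contained in $W$, and it equals $W$ by minimality. Therefore $\lambda_i^\top G_{E'}(\theta)\lambda_i>0$. It follows that $\theta$ meets $E_0\cap\phi^{-1}(Q'')$ for some rational ball $Q''\subseteq Q'\setminus\lambda_i^\perp$.

Apply this successively for $i=1,\dots,l$. We obtain a set of $u$ of positive measure for which

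$$x(u,0)\in E\qquad\text{and}\qquad\langle\lambda_i,\phi(x(u,0))\rangle\ne0\ \text{ for all }i.\tag{6}$$

Whenever $G(z)$ equals its defining integral, $(\mathbf 1_E\phi)(x(u,z))$ lies in its range for almost every $u$. By Fubini's theorem, we can fix $u$ satisfying (6) and (iii) such that this range condition holds for almost every $z$.

There is now a set of $z$, of density one at $0$, along which

$$x(u,z)\in E,\qquad \phi(x(u,z))\in\operatorname{range}G(z),\qquad G(z)^+\phi(x(u,z))\to G(0)^+\phi(x(u,0)).$$

On this set, $f_i(x(u,z))=\langle G(z)w_i,\,G(z)^+\phi(x(u,z))\rangle$. Taking $z_t$ in it with $z_t/t\to\zeta$ gives

$$t^{-e_i}f_i(x(u,z_t))\ \longrightarrow\ p_i(\zeta):=\big\langle G(0)^+P_i(\zeta),\,\phi(x(u,0))\big\rangle.\tag{7}$$

By (6), each $p_i$ is a nonzero polynomial, and its degree is below $J$.

*Choosing the box.* Put $\zeta^s=(s_1\tau,\,s_2\tau^J,\dots,s_m\tau^{J^{m-1}})$. Distinct monomials of degree below $J$ give distinct powers of $\tau$. So, as $\tau\downarrow0$, the ratio $p_i(\zeta^s)/p_i(\zeta^{\mathbf 1})$ tends to a character $\chi_i(s)$.

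Fix a small $\tau$, apply (7) to each $\zeta^s$, and then fix a small $t$. The resulting points $x^s=x(u,z^s_t)$ form a $\theta$-box on which every $f_i$ is $\eta$-regular.

**Part 4.** Fix $\eta\in(0,1)$. We first show that for each $l$ there is a *finite* family of $\theta$-boxes such that every $l$-tuple from $V$ is $\eta$-regular on a common member of the family.

Suppose not. For each finite family $\mathcal B$, choose a tuple for which $\mathcal B$ fails. Take an ultrafilter on the set of finite families that contains, for every box, the set of families including that box. Limits and the word "eventually" refer to this ultrafilter.

Fix an inner product on $V$. Each coordinate $f^{\mathcal B}$ of the chosen tuples eventually has an expansion

$$f^{\mathcal B}=\sum_{j=1}^a\kappa_j^{\mathcal B}g_j,\qquad \kappa_j^{\mathcal B}\ne0,\qquad \kappa^{\mathcal B}_{j+1}/\kappa^{\mathcal B}_j\to0,$$

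with $a\ge0$ and orthonormal $g_j$ that do not depend on $\mathcal B$. Indeed, unless $f^{\mathcal B}$ is eventually zero, take $g_1=\lim f^{\mathcal B}/\|f^{\mathcal B}\|$ and repeat with the component orthogonal to $g_1$.

Part 3 gives one box on which all the $g_j$, for all $l$ coordinates, are $(\eta/2)$-regular. If all the $g_j$ of a coordinate vanish on this box, then eventually so does $f^{\mathcal B}$. Otherwise let $g_j$ be the first that does not. Then $g_j(x^{\mathbf 1})\ne0$ and $f^{\mathcal B}/\kappa_j^{\mathcal B}\to g_j$ on the box. In both cases $f^{\mathcal B}$ is eventually $\eta$-regular there. But the box eventually belongs to $\mathcal B$, a contradiction.

Next, associate with each box the set of $f\in V$ that are $\eta$-regular on it. Each such set is a Boolean combination of linear inequalities in $f$, whose number is bounded in terms of $m$. These sets therefore form a class of finite VC dimension. By uniform convergence (Vapnik and Chervonenkis, 1971), there is an $l$ such that every finitely supported distribution on $V$ is approximated within $\eta$, on all these sets, by the empirical distribution of some $l$-tuple.

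Take the finite family $\mathcal B$ for this $l$. Then for every finitely supported distribution on $V$, some box in $\mathcal B$ makes a random $f$ regular with probability at least $1-\eta$. Functions have only finitely many regularity patterns on $\mathcal B$, so the minimax theorem for finite games gives the required distribution on $\mathcal B$. □

## E Proof of Theorem 5

*Proof.* We first reduce to a statement about characters, and then prove (a) and (b).

**Part 1.** Apply Lemma 4 with $\eta<\min(2^{-m},\epsilon/n^4)$. Define $D$ as follows. Draw a box, independently draw a uniform label $Y$, draw $s$ uniformly from $R_Y$, and set $X=x^s$. This distribution has finite support and is realized by $h_\theta$.

Fix $\mathbf f\in V^k$. We will use the following observation.

> $(\dagger)$ Among the affine functions of $\mathbf f$ that are $\eta$-regular and nonzero on a given box, at most $k$ distinct nontrivial characters occur.

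To see this, take such functions with distinct nontrivial characters, and adjoin the constant function $1$. Normalize each to equal $1$ at $x^{\mathbf 1}$. Each is then uniformly within $\eta$ of its character $\chi_i$. Suppose they satisfy a linear relation on the box, with $c_j$ a coefficient of largest absolute value. Averaging the relation against $\chi_j$ gives $|c_j|\le2^m\eta|c_j|$, so the relation is trivial. The functions are thus linearly independent. They lie in $\operatorname{span}(1,f_1,\dots,f_k)$, which proves $(\dagger)$.

For (a), we may assume $k\le\binom n2$, since otherwise the bound exceeds $1$. Apply Lemma 1 to each pair $K_y,K_{y'}$ with $y<y'$, and compose the resulting affine functions with $\mathbf f$. This gives at most $n^4$ functions. With probability at least $1-\epsilon$, all of them are $\eta$-regular on the random box. Fix such a box.

For each pair $y<y'$, let $\sigma_{yy'}$ be the sign pattern of the first function in its list that does not vanish on the box. This is a character or the negative of one. If the whole list vanishes, no point of the box is mapped into $K_y\cup K_{y'}$, and we set $\sigma_{yy'}=1$. Put $\sigma_{y'y}=-\sigma_{yy'}$, and define

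$$S_y=\{s:\sigma_{yy'}(s)=1\text{ for all }y'\ne y\},\qquad a_y=\frac{|S_y\cap R_y|}{|R_y|}.$$

The sets $S_y$ are pairwise disjoint, and each is empty or an affine subspace. By Lemma 1, $\mathbf f(x^s)\in K_y$ implies $s\in S_y$. Therefore

$$\mathbf P\big(\mathbf f(X)\in K_Y\mid\text{box}\big)\le\frac1n\sum_ya_y.\tag{8}$$

By $(\dagger)$, the $\sigma_{yy'}$ involve at most $k$ distinct nontrivial characters.

**Part 2.** Since $R_y$ is an affine subspace, either $a_y=1$ or $a_y\le1/2$. If $a_y=a_{y'}=1$, then $\sigma_{yy'}$ equals $1$ on $R_y$ and $-1$ on $R_{y'}$. Its character is thus nontrivial and constant on both cells. By Lemma 3(b), different such pairs have different characters.

Hence at most $r(k)$ labels have $a_y=1$, and the right side of (8) is at most $\frac12+\frac{r(k)}{2n}$. Adding $\epsilon$ for the excluded boxes proves (a).

**Part 3.** For (b), let $\mathrm{pred}$ be determined by the signs of $l$ affine functions. Construct $D$ as above with $\eta<\min(2^{-m},1/(l+1))$. For each $\mathbf f\in V^k$, some box in the support makes all $l$ compositions regular.

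By $(\dagger)$, $\mathrm{pred}(\mathbf f(x^s))$ depends on $s$ only through at most $k<m$ characters. Choose $\tau\in\{\pm1\}^m\setminus\{\mathbf 1\}$ at which all these characters equal $1$. The predictions at $x^s$ and $x^{s\tau}$ then agree for every $s$.

Pick an edge $\{i,j\}$ with $\tau_{ij}=-1$. The condition $s\in R_i$ prescribes the edges at $i$, and the condition $s\tau\in R_j$ prescribes the edges at $j$. The two prescriptions agree on their only common edge, so some $s$ satisfies both. Thus every $\mathbf f$ misclassifies an atom of $D$. Since $D$ has finite support, (b) follows. □

## F Proof of Corollary 6

*Proof.* Theorem 2 gives the upper bounds.

Suppose $k<\binom n2$, so that $r(k)\le n-1$. Theorem 5(a) with $\epsilon<1/(2n)$ shows that $(\star)$ fails for every scoring class with at most $2^{c_0d}$ features. By Lemma 3(c), the same hypothesis class is convexly learned with a number of features polynomial in $d$. Fixing $n$ and letting $d\to\infty$ rules out universality.

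For argmax, either (C1) or (C2) implies $(\star)$ with $K_y$ the decision regions. These regions depend only on the differences $f_y-f_n$. The preceding argument therefore applies with $k=n-1<\binom n2$.

For total hypotheses, use $\mathcal H_{\rm cub}$. For general $n\ge8$, use it on $n'$ of the labels, where $n'>n/4$ is the largest odd power of two not exceeding $n$. This gives the lower bound $\binom{n'}2$. □

## G Proof of Theorem 7

*Proof.* For the upper bound we may again assume $k\le\binom n2$. Use the distribution and notation of Part 1 of Appendix E, and write $r=r(k)$. By (8), it suffices to show

$$\sum_ya_y\le3(r+2\log_2n).$$

We construct a random subset of the cube in which many of the disjoint sets $S_y$ have density exactly $a_y$. We then prove the converse.

**Part 1.** We recall a fact from linear algebra. Let $P,P'$ be nonempty affine subspaces of the cube, and let $T,T'$ be the spaces of characters constant on them. Then $P$ and $P'$ intersect exactly when each character in $T\cap T'$ has the same value on both. In that case

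$$\frac{|P\cap P'|}{|P'|}=2^{-(\dim T-\dim(T\cap T'))}.\tag{9}$$

Identify characters with edge sets, and define three kinds of subspaces:

- $W_y$ consists of the sets of edges at $y$, which are the characters constant on $R_y$;
- $T_y$ is spanned by the characters of the $\sigma_{yy'}$ with $y'\ne y$;
- $U=\sum_yT_y$, so that $\dim U\le k$.

If $a_y>0$, then (9) gives $a_y=2^{-j_y}$, where $j_y=\dim T_y-\dim(T_y\cap W_y)$.

Fix an order on the edges, and call the first edge of a nonempty set its *leading edge*. By Gaussian elimination, the nonzero members of a $j$-dimensional space have exactly $j$ distinct leading edges. Let $\Gamma$ be the graph on $[n]$ formed by the leading edges of $U$. It has at most $k$ edges.

Let $I$ be an independent set of $\Gamma$. We claim that the sum

$$Z_I=\sum_{y\in I}(U\cap W_y)$$

is direct. Suppose $\sum_{y\in I}z_y=0$ with $z_y\in U\cap W_y$. An edge $\{y,y'\}$ of $z_y$ can be cancelled only by $z_{y'}$, so both its endpoints lie in $I$. If some $z_y$ were nonzero, its leading edge would be an edge of $\Gamma$ inside $I$. This proves the claim.

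Let $Q_I$ be the set of $s$ at which, for every $y\in I$, each character in $U\cap W_y$ takes its value on $R_y$. Since the sum is direct, $Q_I$ is a nonempty affine subspace. Its space of constant characters is $Z_I$.

Now fix $y$ with $a_y>0$. Deleting the edges at $y$ from the members of $T_y$ gives a space of dimension $j_y$. Let $B_y$ be the set of endpoints of its leading edges. Then $y\notin B_y$ and $|B_y|\le2j_y$.

Suppose $y\in I$ and $I\cap B_y=\emptyset$. Every edge of a member of $Z_I$ has an endpoint in $I$. Every member of $T_y\setminus W_y$ has an edge with both endpoints in $B_y$. Since also $T_y\cap W_y\subseteq Z_I$, we get

$$T_y\cap Z_I=T_y\cap W_y.$$

Each character in this space has the same value on $Q_I$ as on $R_y$. It also has that value on $S_y$, because $S_y$ meets $R_y$. By (9), $S_y$ has density $a_y$ in $Q_I$. The sets $S_y$ are disjoint, so

$$\sum_{y\in I:\ a_y>0,\ I\cap B_y=\emptyset}a_y\le1.\tag{10}$$

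**Part 2.** Every subgraph of $\Gamma$ has a vertex of degree at most $r-1$, since otherwise it would have at least $\binom{r+1}2>k$ edges. We can therefore order the labels so that each has at most $r-1$ earlier neighbors.

Put $L=r-1+2\log_2n$, and sample each label independently with probability $p=1/(L+1)$. Let $I$ consist of the sampled labels that have no sampled earlier neighbor. This set is independent in $\Gamma$.

If $a_y\ge1/n$, then $j_y\le\log_2n$. Such a label contributes to (10) whenever it is sampled and none of its earlier neighbors, and no member of $B_y$, is sampled. This has probability at least

$$p(1-p)^L\ge\frac1{e(L+1)}.$$

Take expectations in (10). The labels with $a_y<1/n$ contribute at most $1$ to $\sum_ya_y$, so for $n\ge3$,

$$\sum_ya_y\le e(r+2\log_2n)+1\le3(r+2\log_2n).$$

**Part 3.** For the converse, use $\binom r2\le k$ of the outputs as scores $\xi_{ij}$ for $i<j\le r$. For $y\le r$, put

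$$K_y=\{\xi:\xi_{yy'}>0\text{ for all }y'\le r,\ y'\ne y\},$$

and let the other $K_y$ be empty. These sets are convex and pairwise disjoint.

Suppose $D$ has finite support and uniform labels, and is realized by $h_\theta$. Take $f_{ij}(x)=z_{ij}(x,\theta)+t$ for a sufficiently small $t>0$. Every example with label $y\le r$ is then mapped into $K_y$, and these examples have total probability $r/n$. □
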